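\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Cheeger constant, width, and the largest triangle]{The reverse Cheeger inequality under width constraint via the largest inscribed triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ftouhi, Lucardesi, and Saracco, and independently Bogosel, proved that the equilateral triangle is the only planar convex body of given minimal width with the largest Cheeger constant. We give a short, self-contained proof, based on an inscribed triangle of maximal area. It assumes neither P\'al's theorem nor the characterization of planar Cheeger sets. The same computation yields the linear stability of the inequality.
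\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^2$ be a \emph{convex body}, that is, a compact convex set with interior points. Writing $|E|$ for the area and $P(E)$ for the distributional perimeter of a measurable set $E$, the \emph{Cheeger constant} of $K$ is
\begin{equation}\label{eq:h}
h(K)=\inf\left\{\,\frac{P(E)}{|E|}\,:\,E\subset K,\ |E|>0\,\right\}.
\end{equation}
Thin bodies have a large Cheeger constant, so it is natural to bound $h(K)$ from above in terms of the \emph{minimal width} $w(K)$, the width of the narrowest strip containing $K$. Henrot and Lucardesi~\cite{HL24} solved this problem for bodies of constant width, where the Reuleaux triangle is optimal. For general convex bodies, they conjectured that
\begin{equation}\label{eq:conj}
w(K)h(K)\le w(T_e)h(T_e),
\end{equation}
with $T_e$ an equilateral triangle.

Ftouhi, Lucardesi, and Saracco~\cite{FLS25} gave two proofs of~\eqref{eq:conj}. The first is an immediate deduction from three earlier theorems,
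\begin{equation}\label{eq:three}
h(K)\le\frac1{r(K)}+\sqrt{\frac{\pi}{|K|}},\qquad
r(K)\ge\frac{w(K)}3,\qquad
|K|\ge\frac{w(K)^2}{\sqrt3},
\end{equation}
due respectively to Ftouhi~\cite{Fto21}, Blaschke~\cite{Bla14}, and P\'al~\cite{Pal21}; here $r(K)$ is the inradius. The work lies in these theorems, above all in the last. Its standard proof, see~\cite[Sects.~2--3]{LZ25}, distinguishes cases according to the contact points of an incircle, attaches three disjoint caps to that circle, and shows by differentiation that the resulting area, which for $w(K)=1$ is
\[
\pi r^2+3r\sqrt{1-2r}-3r^2\arccos\frac{r}{1-r},
\]
increases with $r$. The second proof in~\cite{FLS25} also uses P\'al's theorem, together with an estimate on the width of inner parallel sets and the characterization of Cheeger sets by Kawohl and Lachand-Robert~\cite{KLR06}. An independent proof was found by Bogosel in 2025. In its recent form~\cite[Sects.~2.1 and~3.1]{Bog26}, it carries out the three-cap analysis for all inner parallel sets and then applies~\cite{KLR06}.

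In this note we start from a triangle of largest area in $K$, instead of an incircle. Its centroid is the center of a disk of radius $w(K)/3$ contained in $K$. Its sides satisfy three ``base times height'' estimates, and squaring and adding them gives the sharp bound on $|K|$ in one line, see~\eqref{eq:chain}. One explicit competitor in~\eqref{eq:h} then proves~\eqref{eq:conj}. No contact points, case distinctions, or derivatives are involved. The same line~\eqref{eq:chain} also gives the stability theorem of~\cite{FLS25}, which was deduced there from the quantitative P\'al inequality of Lucardesi and Zucco~\cite{LZ25}.

Section~\ref{sec:notation} collects the notation and the textbook facts we need. Section~\ref{sec:main} contains the statements and a comparison with earlier arguments, and Section~\ref{sec:proofs} contains the proofs.

\section{Notations and definitions}\label{sec:notation}

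We write $\K^2$ for the class of planar convex bodies, $B_1$ for the closed unit disk about the origin, $\oplus$ for Minkowski addition, and $d_H$ for the Hausdorff distance. For $K\in\K^2$ and a unit vector $\nu$, the \emph{support function}, the \emph{directional width}, and the minimal width are
\[
h_K(\nu)=\max_{x\in K}x\cdot\nu,\qquad
w_\nu(K)=h_K(\nu)+h_K(-\nu),\qquad
w(K)=\min_\nu w_\nu(K).
\]
The \emph{inner parallel sets} of $K$ are $K_{-t}=\{x\in K:\dist(x,\partial K)\ge t\}$.

For convex bodies, the inclusion $L\subset K$ is equivalent to $h_L\le h_K$, and it implies $P(L)\le P(K)$. We also recall \emph{Steiner's formulas}: for $L\in\K^2$ and $t\ge0$,
\begin{equation}\label{eq:steiner}
|L\oplus tB_1|=|L|+tP(L)+\pi t^2,\qquad P(L\oplus tB_1)=P(L)+2\pi t.
\end{equation}
These facts can be found in~\cite{Sch14}.

Finally, a triangle with sides $a_1,a_2,a_3$ and area $A>0$ satisfies \emph{Weitzenb\"ock's inequality}~\cite{Wei19}
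\begin{equation}\label{eq:weitz}
4\sqrt3\,A\le a_1^2+a_2^2+a_3^2,
\end{equation}
with equality only if it is equilateral. Indeed, if $\gamma$ is the angle between the first two sides, the law of cosines and $2A=a_1a_2\sin\gamma$ show that the right-hand side exceeds the left-hand side by $2(a_1-a_2)^2+4a_1a_2\big(1-\cos(\gamma-\pi/3)\big)$.

\section{Statement of main results}\label{sec:main}

Our main purpose is to give a simpler proof of the following result, which is~\cite[Thm.~3.1]{FLS25}.

\begin{theorem}[Sharp inequality and equality case]\label{thm:main}
Every $K\in\K^2$ satisfies
\[
w(K)h(K)\le 3+\sqrt{\pi\sqrt3},
\]
and the bodies attaining equality are exactly the equilateral triangles.
\end{theorem}

\begin{remark}
The plan of combining an inscribed disk with an area bound is that of the first proof in~\cite{FLS25}, but none of the inequalities~\eqref{eq:three} is assumed here. Lemma~\ref{lem:triangle} proves those of Blaschke and P\'al at once, and~\eqref{eq:upper} is Ftouhi's bound with $w(K)/3$ in place of $r(K)$.

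The inclusion~\eqref{eq:sandwich} for a largest triangle is classical, as is its consequence $-K\subset2K$. Our competitor is modeled on the Cheeger sets described in~\cite{KLR06}. Estimating an area through the widths normal to the sides of an auxiliary polygon is in the spirit of Chakerian's proof of the Blaschke--Lebesgue theorem~\cite{Cha66}. The step we have not seen elsewhere is~\eqref{eq:side}--\eqref{eq:chain}, although we have not been able to consult all the proofs of P\'al's inequality listed in~\cite[Sect.~1]{LZ25}.
\end{remark}

As a by-product we recover~\cite[Thm.~3.4]{FLS25}. Following~\cite{FLS25,LZ25}, we define the \emph{deficit} and the \emph{asymmetry} of $K$ by
\[
\delta_{wh}(K)=3+\sqrt{\pi\sqrt3}-w(K)h(K),\qquad
\alpha_E(K)=\inf_{T_e}\frac{d_H(K,T_e)}{w(K)},
\]
where $T_e$ ranges over the equilateral triangles with $w(T_e)=w(K)$.

\begin{theorem}[Linear stability]\label{thm:stability}
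For each $0<\eta<\sqrt{\pi\sqrt3}$ there is a constant $C(\eta)$ such that $\alpha_E(K)\le C(\eta)\,\delta_{wh}(K)$ whenever $K\in\K^2$ and $\delta_{wh}(K)\le\eta$.
\end{theorem}

\begin{remark}
Our proof of Theorem~\ref{thm:stability} uses compactness. Unlike the longer route through~\cite{LZ25}, it does not give a numerical value for $C(\eta)$.
\end{remark}

\section{Proofs of statements}\label{sec:proofs}

Both theorems are invariant under dilations and translations, so we only consider bodies of minimal width $1$.

\subsection{The largest inscribed triangle}\label{sec:triangle}

Let $K\in\K^2$ with $w(K)=1$. By compactness, $K$ contains a triangle $T$ of maximal area $A>0$. We place the origin at the centroid of $T$.

\begin{lemma}\label{lem:triangle}
We have $\frac13B_1\subset K$ and $|K|\ge1/\sqrt3$. If $|K|=1/\sqrt3$, then $K$ is an equilateral triangle.
\end{lemma}

\begin{figure}[ht]
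\centering
\begin{tikzpicture}[scale=1.6,xslant=0.2,xscale=1.2]
\fill[gray!15] (0,0) circle (1);
\fill[gray!55] (-0.866,-0.5)--(0.866,-0.5)--(0,-1)--cycle;
\draw (0,0) circle (1);
\draw[thick] (0,1)--(-0.866,-0.5)--(0.866,-0.5)--cycle;
\draw[dashed] (0,-2)--(1.732,1)--(-1.732,1)--cycle;
\node[above] at (0,1) {$v_1$};
\node[left] at (-0.866,-0.5) {$v_2$};
\node[right] at (0.866,-0.5) {$v_3$};
\node[below] at (0,-1) {$p_1$};
\node[above] at (0,-0.52) {$\ell_1$};
\node at (0,0.2) {$T$};
\node at (0.64,0.4) {$K$};
\node at (0,-1.55) {$\Delta_1$};
\node at (1.2,0.72) {$\Delta_2$};
\node at (-1.2,0.72) {$\Delta_3$};
\end{tikzpicture}
\caption{The body $K$ lies between $T$ and $-2T$ (dashed).}
\label{fig}
\end{figure}

\begin{proof}
Let $v_1,v_2,v_3$ be the vertices of $T$, and let $\ell_i$ be the side opposite to $v_i$, with length $a_i$ and outer unit normal $\nu_i$. The line through $v_i$ parallel to $\ell_i$ supports $K$, since a point of $K$ beyond it would form with $\ell_i$ a triangle larger than $T$. As $v_1+v_2+v_3=0$, these three lines bound the triangle $-2T$, see Figure~\ref{fig}. Thus
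\begin{equation}\label{eq:sandwich}
T\subset K\subset-2T.
\end{equation}
In particular $-K\subset2T\subset2K$, so that $1\le h_K(\nu)+h_K(-\nu)\le3h_K(\nu)$ for every unit vector $\nu$. This means that $\frac13B_1\subset K$.

The part of $-2T$ beyond the line of $\ell_i$ is a closed triangle $\Delta_i$ congruent to $T$. Setting $m_i=|K\cap\Delta_i|$, we have
\[
0\le m_i\le A,\qquad |K|=A+m_1+m_2+m_3.
\]
Let $p_i$ maximize $x\cdot\nu_i$ over $K$. Then $p_i\in\Delta_i$, so the possibly degenerate triangle with base $\ell_i$ and apex $p_i$ lies in $K\cap\Delta_i$. Its height and the height of $T$ over $\ell_i$ add up to $w_{\nu_i}(K)\ge1$. Adding the areas of the two triangles, we get
\begin{equation}\label{eq:side}
\frac{a_i}2\le A+m_i.
\end{equation}
Using in turn~\eqref{eq:weitz}, \eqref{eq:side}, and $m_i^2\le Am_i$, we obtain
\begin{equation}\label{eq:chain}
4\sqrt3\,A\le\sum_{i=1}^3a_i^2\le4\sum_{i=1}^3(A+m_i)^2\le4\sum_{i=1}^3(A^2+3Am_i)=12A\,|K|,
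\end{equation}
that is, $|K|\ge1/\sqrt3$.

If $|K|=1/\sqrt3$, the three inequalities in~\eqref{eq:chain} are equalities. By the first, $T$ is equilateral. By the second, the numbers $m_i=a_i/2-A$ coincide. By the third, their common value is $0$ or $A$. Hence $K$ has the same area as $T$ or as $-2T$, and by~\eqref{eq:sandwich} it is one of these two equilateral triangles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $K$ be as in Section~\ref{sec:triangle}. For $0<t<1/3$, the set
\[
E=(1-3t)K\oplus tB_1
\]
is a convex combination of $K$ and $\frac13B_1$, so $E\subset K$ by Lemma~\ref{lem:triangle}. By~\eqref{eq:steiner},
\[
|E|-tP(E)=(1-3t)^2|K|-\pi t^2,
\]
which vanishes when $1/t=3+\sqrt{\pi/|K|}$. With this choice of $t$, Lemma~\ref{lem:triangle} gives
\begin{equation}\label{eq:upper}
h(K)\le\frac{P(E)}{|E|}=3+\sqrt{\frac\pi{|K|}}\le3+\sqrt{\pi\sqrt3},
\end{equation}
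and the last inequality is strict unless $K$ is an equilateral triangle.

It remains to see that an equilateral triangle $T_e$ of height $1$ attains the bound. Its Cheeger constant is well known~\cite{KLR06}, and we include a standard verification for completeness. Let $1/t=3+\sqrt{\pi\sqrt3}$, so that $|(T_e)_{-t}|=(1-3t)^2/\sqrt3=\pi t^2$. We must show that $|F|\le tP(F)$ for all $F\subset T_e$, and it suffices to consider convex bodies $F$.\footnote{A bounded set of finite perimeter can be approximated, in $L^1$ and in perimeter, by polygonal sets~\cite[Chap.~13]{Mag12}. Intersecting these with $T_e$ does not increase their perimeter. For a polygonal set, area and perimeter are additive over the components of the interior, and the convex hull of a component has no less area and no more perimeter than the component.} The coarea formula for the distance to $\partial F$ reads
\[
|F|=|F_{-t}|+\int_0^tP(F_{-s})\,ds.
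\]
If $F_{-t}$ is empty, the claim follows from $P(F_{-s})\le P(F)$. Otherwise, for $0<s<t$, the inclusion $F_{-s}\oplus sB_1\subset F$ and~\eqref{eq:steiner} give $P(F_{-s})\le P(F)-2\pi s$. Since $F_{-t}\subset(T_e)_{-t}$, we conclude that $|F|\le\pi t^2+tP(F)-\pi t^2=tP(F)$. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}

Set $c=\sqrt{\pi\sqrt3}$ and suppose that the statement fails for some $\eta<c$. Then there are bodies $K_n$, normalized as in Section~\ref{sec:triangle}, whose deficits $\delta_n$ satisfy
\begin{equation}\label{eq:contra}
0\le\delta_n\le\eta,\qquad \alpha_E(K_n)>n\,\delta_n.
\end{equation}

\smallskip
\noindent\emph{Step 1: convergence to an equilateral triangle.} By Lemma~\ref{lem:triangle} and~\eqref{eq:upper},
\begin{equation}\label{eq:area}
\frac{\pi}{c^2}=\frac1{\sqrt3}\le|K_n|\le\frac\pi{(c-\delta_n)^2}\le\frac\pi{(c-\eta)^2}.
\end{equation}
Moreover $\diam(K_n)\le2|K_n|$, because a diameter is the common base of two non-overlapping triangles in $K_n$ whose heights add up to at least $1$. As the bodies $K_n$ contain the origin, they lie in a fixed disk, and so $\alpha_E(K_n)$ is bounded. Hence $\delta_n\to0$ by~\eqref{eq:contra}, and $|K_n|=1/\sqrt3+O(\delta_n)$ by~\eqref{eq:area}.

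By Blaschke's selection theorem~\cite[Sect.~1.8]{Sch14}, we may assume that $K_n$ converges in the Hausdorff distance to a convex body $K_\infty\supset\frac13B_1$. Support functions then converge uniformly and areas converge, so $w(K_\infty)=1$ and $|K_\infty|=1/\sqrt3$. By Lemma~\ref{lem:triangle}, $K_\infty$ is an equilateral triangle.

From now on $T$, $A$, $a_i$, $\nu_i$, and $m_i$ refer to $K_n$. For each $\lambda\in(0,1)$, the triangle $\lambda K_\infty$ lies in $K_n$ for large $n$. The maximality of $T$ therefore gives $A\to1/\sqrt3$, and consequently $m_i\to0$.

\smallskip
\noindent\emph{Step 2: the linear rate.} The two ends of~\eqref{eq:chain} differ by $O(\delta_n)$. Its second and third inequalities hold term by term, so for each $i$
\[
4(A+m_i)^2-a_i^2=O(\delta_n),\qquad m_i(A-m_i)=O(\delta_n).
\]
Since $A-m_i\to1/\sqrt3$, we deduce successively
\[
m_i=O(\delta_n),\qquad A=\frac1{\sqrt3}+O(\delta_n),\qquad a_i=\frac2{\sqrt3}+O(\delta_n).
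\]
Up to a rigid motion, the vertices of a non-degenerate triangle are smooth functions of its side lengths. Thus $d_H(T,T_e)=O(\delta_n)$ for some equilateral triangle $T_e$ of side $2/\sqrt3$, that is, of minimal width $1$.

Finally, $h_T(\nu_i)=2A/(3a_i)$, because the origin is the centroid of $T$. The triangle with base $\ell_i$ and apex $p_i$ has area at most $m_i$, so
\[
h_{K_n}(\nu_i)\le h_T(\nu_i)+\frac{2m_i}{a_i}=\Big(1+\frac{3m_i}A\Big)h_T(\nu_i),\qquad i=1,2,3.
\]
It follows that $T\subset K_n\subset(1+O(\delta_n))T$, whence $d_H(K_n,T)=O(\delta_n)$. Therefore $\alpha_E(K_n)\le d_H(K_n,T_e)=O(\delta_n)$, which contradicts~\eqref{eq:contra} for large $n$. \qed

\end{document}
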